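# A tight size–conservatism trade-off for robust invariance of a box from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisoffi, De Persis and Tesi characterize the gains that make a polytope robustly invariant for all linear systems consistent with noisy data. For a box in $\mathbb R^n$, their linear program has $2^n$ blocks. We determine how far it can be shortened. We ask a program to accept only safe gains, and to accept every gain that maps the box into half of itself when the noise bound is multiplied by $\rho$. For explicit data with $n$ states, $2n$ inputs and a small noise bound, every such linear program has $\exp(\Omega(n/\rho^2))$ inequalities. For a box and any symmetric disturbance polyhedron, $\exp(O(n/\rho^2))$ times a polynomial is enough. The lower bound extends to second-order cone programs and to matrix inequalities of bounded order. It follows from a new, sharp bound on approximations of operator-norm balls.

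## I. Introduction

When a model is known, a gain that keeps the state in a polytope despite disturbances can be found by a linear program whose size is polynomial in the number of facets [2]. The design of [1] replaces the model by noisy input-state data, and is still an exact linear program. However, it lists either the vertices of the polytope or those of the set of consistent systems. Simple bounds on $n$ states already give $2^n$ vertices.

A different choice of auxiliary variables might remove this growth, especially if some conservatism is accepted. We study this possibility for (i) arbitrary auxiliary variables, (ii) arbitrary preprocessing of the data, and (iii) every level $\rho$ of conservatism.

**Contribution.** For a box and symmetric disturbance sets, we show that the worst-case size of the best linear program is $\exp(\Theta(n/\rho^2))$, up to polynomial factors. So the program of [1] is optimal up to the constant in the exponent, even among programs with any fixed conservatism. The best conservatism at polynomial size is $\Theta(\sqrt{n/\log n})$. The lower bound also holds if the program only has to remain feasible when input constraints are appended. For plants with many redundant inputs and a loose noise bound, we obtain a similar bound for all symmetric polytopes and all sufficiently rich data.

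**Related work.** Later data-based designs of invariant sets include [3], [4]. Verifying control invariance of a polytope is coNP-complete [5]. Our bounds concern linear feedback and use no complexity assumption. Semidefinite approximations of operator norms are studied in [6].

We use the factorization theorems of [7], [8], the rescaling of [9], and a separating functional, as in [10]. Approximate formulations were studied in [11], and a bound $\exp(\Omega(n/\rho))$ for a nonsymmetric problem related to cliques is in [12]. For constraint satisfaction problems, weakly exponential bounds are in [13], [14]. The latter paper, like ours, uses a signed density on random instances.

The closest geometric result is Fawzi's bound $\exp(\Omega(\sqrt n))$ for polyhedral approximations of the positive semidefinite matrices of unit trace [15]. Our method raises it to $\exp(\Omega(n))$ (Remark 2). As in [15], [16], we use hypercontractivity. The new step combines a splitting of the heat flow with Grothendieck's inequality, and can be iterated with exponentially small total error.

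Exponential bounds for semidefinite formulations have appeared recently [17], [18]. A method that applies to all semidefinite programs cannot give our main theorem, because our instance has a small semidefinite approximation (Section V). Our upper bound uses the classical idea of approximating a symmetric body by a polytope with few vertices [19].

**Structure.** Section II collects the tools. Section III formulates the problem and states the results. Section IV proves them, and Section V treats the hard instance by semidefinite programming.

## II. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the spectral norm. We set $\|Q\|_{\infty\to1}:=\max\{\|Qx\|_1:\|x\|_\infty\le1\}$. A set is *symmetric* if it equals its negative. The letter $c$ denotes positive absolute constants. All functions are Borel, and $(f\otimes g)(y,z):=f(y)g(z)$. For a standard Gaussian vector $\gamma$, the heat semigroup is $P_tf(y):=\mathbb E f(y+\sqrt t\,\gamma)$.

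**Definition 1.** A *formulation of size $r\ge1$ and order $k$* is a set of the form
$$\{K:\ \exists\,\xi,\ \ L_0(K,\xi)=0,\ \ L_i(K,\xi)\succeq0,\ i=1,\dots,r\},$$
where all $L_i$ are affine and $L_1,\dots,L_r$ are symmetric matrices of order at most $k$.

Linear programs have $k=1$. Second-order cone programs can be written with $k=2$ and $r$ at most the total dimension of the cones. Affine images and preimages preserve size and order.

The next two facts are standard. They are proved in the appendix in the form that we need.

**Fact 1** ([7]–[9]). Let $\mathcal P$ be a formulation of size $r$ and order $k$. Let $G(y)\in\mathcal P$, and let $l_z$ be affine functions that are nonnegative on $\mathcal P$, with $l_z(G(y))\le\mu$ for all $y,z$. Then
$$l_z(G(y))=\sum_{i=0}^r\operatorname{tr}\big(A_i(y)B_i(z)\big),$$
where $A_i,B_i\succeq0$ have order at most $k$, $\operatorname{tr}A_i\le k$ and $\operatorname{tr}B_i\le\mu$.

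**Fact 2.** Let $t>0$.

(a) If $f$ has polynomial growth, then $|\nabla^jP_tf|^2\le j!\,t^{-j}P_t(f^2)$.

(b) If $0\le w\le1$, $f=P_tw>0$ and $\ell=1+\ln(1/f)$, then $|\nabla f|^2\le6f^2\ell/t$ and $|\nabla^2f|\le5f\ell/t$.

**Fact 3** (Grothendieck's inequality [20]). Let $\lambda$ be integration against an integrable kernel in $(y,z)$. For vector-valued functions with $|U|\le1$ and $|U'|\le1$,
$$\big|\lambda\big(U(y)^\top U'(z)\big)\big|\le2\sup\lambda(\sigma\otimes\sigma'),$$
where the supremum is over functions $\sigma,\sigma'$ with values in $[-1,1]$.

This version follows from the matrix version by approximating $U,U'$ with simple functions.

**Fact 4** ([21]). Let $X$ be a subspace of a normed space whose unit ball is the convex hull of $L$ points and their negatives. For some $q\ge c\dim X/\ln(2L)$, there is a linear map $J:\mathbb R^q\to X$ with $|g|\le\|Jg\|_X\le2|g|$.

Indeed, the dual of the ambient space embeds in $\ell_\infty^L$ and has type 2 constant $O(\sqrt{\ln 2L})$. Hence $X$ has cotype 2 constant $\beta=O(\sqrt{\ln 2L})$, and [21] gives such a map with $q\ge c\dim X/\beta^2$.

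## III. Size and conservatism of data-based designs

As in [1], consider
$$x^+=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
and the sets $\mathcal S=\{x:\mathrm Sx\le\mathbf 1\}$ and $\mathcal D_\delta=\{d:\mathrm Dd\le\delta\mathbf 1\}$. The matrices $\mathrm S$ and $\mathrm D$ have $n_s$ and $n_d$ rows, and $\delta>0$.

### A. The problem formulation

An experiment with disturbances in $\mathcal D_\delta$ gives the vectors $w(t)=(x(t),u(t))$ and $x(t+1)$ for $0\le t<T$. Let $W$ have columns $w(t)$. The consistent systems form the set
$$\mathcal V(\delta):=\{V:\ x(t+1)-Vw(t)\in\mathcal D_\delta,\ 0\le t<T\}.$$
For $0<\alpha\le1$, define
$$\mathcal K(\delta,\alpha):=\Big\{K:\ V\begin{bmatrix}I\\K\end{bmatrix}x+d\in\alpha\mathcal S\ \text{ for all }x\in\mathcal S,\ d\in\mathcal D_\delta,\ V\in\mathcal V(\delta)\Big\}.$$
The program in [1, Thm. 1] is a formulation of $\mathcal K(\delta,1)$ of order 1. It has $n_s(n_d(T+1)+1)$ inequalities for each vertex of $\mathcal S$. Input constraints $K\mathcal S\subseteq\mathcal U=\{u:\mathrm Uu\le\mathbf 1\}$ are handled by appending them to it [1, Rem. 2].

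**Definition 2.** Let $\rho\ge1$. A set $\mathcal F$ of gains is

- *safe* if $\mathcal F\subseteq\mathcal K(\delta,1)$;
- *$\rho$-complete* if $\mathcal F\supseteq\mathcal K(\rho\delta,\frac12)$;
- *weakly $\rho$-complete* if, for every $\mathcal U$, it contains a gain with $K\mathcal S\subseteq\mathcal U$ whenever $\mathcal K(\rho\delta,\frac12)$ does.

Completeness implies weak completeness. The program of [1] is safe and 1-complete.

**Problem 1.** Find the least size of a safe, $\rho$-complete formulation.

The formulation may depend in any way on the data, $\mathcal S$, $\mathcal D_\delta$ and $\rho$. It may not depend on $\mathcal U$.

### B. The lower bound and a matching linear program

Consider an unstable plant with two identical banks of actuators $u_a,u_b\in\mathbb R^n$:
$$x^+=2x+u_a+u_b+d,\qquad\mathcal S=[-1,1]^n,\qquad\mathcal D_\delta=[-\delta,\delta]^n.\tag{1}$$
Start from $x(0)=0$ and let the disturbance samples be zero. For $i=1,\dots,n$, apply in turn the inputs
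$$(u_a,u_b)=\tfrac n2(e_i,e_i),\qquad-n(e_i,e_i),\qquad\tfrac12(e_i,-e_i).\tag{2}$$
This open-loop experiment has $T=3n$ samples, and $W$ is invertible. Our main result is proved in Section IV-C.

**Theorem 1.** Let $\rho\ge1$ and $\rho\delta\le1/8$. For the data (1)–(2), every safe, weakly $\rho$-complete formulation of size $r$ and order $k$ satisfies
$$k\ln(2rk)\ge c\,n/\rho^2.$$
In particular, every such linear program has at least $\frac12\exp(cn/\rho^2)$ inequalities.

The next result, proved in Section IV-D, shows that this exponent is attained.

**Theorem 2.** Let $\mathcal S=[-1,1]^n$ and let $\mathcal D_\delta$ be symmetric. For all data and all $\rho\ge1$, there is an explicit safe, $\rho$-complete linear program of size $O\big(n^5n_dT\,2^{38n/\rho^2}\big)$.

**Remark 1 (Scope).** Theorem 1 also covers programs that must accept all of $\mathcal K(\rho\delta,1)$, whereas Theorem 2 uses the margin $\frac12$. Theorem 1 bounds the size of formulations and does not bound the running time of general algorithms. Its constant is small, so its content is asymptotic.

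### C. Larger and richer data sets

The obstruction is not special to the box or to the experiment (2). The proof of the next result is in Section IV-E.

**Theorem 3.** Let $\mathcal S$ and $\mathcal D_\delta$ be bounded and symmetric. Suppose that $W$ has full row rank, that the disturbance samples lie in $\mathcal D_{\delta/2}$, and that $\mathcal K(\rho\delta,\frac14)\ne\emptyset$. Then every safe, $\rho$-complete formulation of size $r$ and order $k$ satisfies
$$k\ln(2rk)\ge\frac c{\rho^2}\min\Big\{\frac n{\ln(2n_s)},\ \frac{\dim\ker B}{\ln(2T)}\Big\}.$$

### D. The underlying geometric bound

Both lower bounds follow from the next statement.

**Proposition 1.** Let $\rho\ge1$, and let $\mathcal P\subseteq\mathbb R^{n\times n}$ be a formulation of size $r$ and order $k$ with
$$\{G:\|G\|\le1\}\subseteq\mathcal P\subseteq\{G:\|G\|_{\infty\to1}\le\rho n\}.$$
Then $k\ln(2rk)\ge cn/\rho^2$.

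Since $\|G\|_{\infty\to1}\le n\|G\|$, this covers approximations within a factor $\rho$ of the unit ball of either norm.

## IV. Proofs

We first construct a linear functional that is almost nonnegative on all products of bounded nonnegative functions. We then show that it is negative on the slack of $\mathcal P$. The three theorems come last.

### A. An almost positive functional

Put $\tau_j:=2^{j+1}-2$. The next lemma splits $P_sa$ in two ways, so that the pieces of one splitting dominate the derivatives of the pieces of the other.

**Lemma 1.** Let $0\le a\le1$ and $s\ge0$, and let $J$ be the largest integer with $\tau_J\le s$. There are smooth functions $g_j,h_j\ge0$, $1\le j\le J$, such that:

1. $h_j\le e^{1-\tau_j/2}$;
2. $|\nabla g_j|\le132h_j$ and $|\nabla^2g_j|\le132h_j$;
3. both $\sum_jP_{s-\tau_j}g_j$ and $\sum_jP_{s-\tau_j}h_j$ lie between $P_sa-e^{1-s/2}$ and $P_sa$.

*Proof.* If $a=0$ almost everywhere, take $g_j=h_j=0$. Otherwise put $w_0=a$, $\eta_j=e^{-\tau_j}$ and $\theta_j=(1+2^{-j})/2$. For $j\ge1$, define
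$$f_j=P_{2^j}w_{j-1},\qquad w_j=\frac{\eta_jf_j}{\eta_j+f_j},\qquad g_j=f_j-w_j=\frac{f_j^2}{\eta_j+f_j},$$
$$h_j=\theta_{j-1}f_j-\theta_jw_j=\theta_{j-1}g_j+2^{-j-1}w_j.$$
Then $w_j\le\eta_j$ and $h_j\le f_j\le\eta_{j-1}=e^{1-\tau_j/2}$. This is item 1.

Since $P_{s-\tau_j}f_j=P_{s-\tau_{j-1}}w_{j-1}$, the sums in item 3 telescope. They equal
$$P_sa-P_{s-\tau_J}w_J\qquad\text{and}\qquad P_sa-\theta_JP_{s-\tau_J}w_J.$$
Moreover, $s<\tau_{J+1}=2\tau_J+2$ gives $w_J\le e^{1-s/2}$. This proves item 3.

For item 2, write $g_j=\varphi(f_j)$ with $\varphi(f)=f^2/(\eta_j+f)$. We have $0\le\varphi'\le2\varphi/f$ and $0\le\varphi''\le2\varphi/f^2$. With $\ell=1+\ln(1/f_j)$, Fact 2(b) gives
$$|\nabla g_j|\le5g_j\sqrt{2^{-j}\ell},\qquad|\nabla^2g_j|\le22\,g_j2^{-j}\ell.$$
Both bounds are at most $22g_j(1+2^{-j}\ell)$. Now
$$\ell=1+\tau_j+\ln(\eta_j/f_j)\le2^{j+1}+\eta_j/f_j,$$
and $g_j\eta_j/f_j=w_j$. Therefore $g_j(1+2^{-j}\ell)\le3g_j+2^{-j}w_j\le6h_j$. ∎

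Let $\mathsf A=R_1\nabla_y^{p}$ and $\mathsf B=R_2\nabla_z^{p'}$, where $p,p'\in\{1,2\}$. Here $R_1,R_2$ are constant linear maps of norm at most 1 into a common Euclidean space. Define the scalar differential operator $\mathsf D:=\sum_i\mathsf A_i\mathsf B_i$.

Fix an integer $N\ge1$ and put $\varepsilon:=1/(2\cdot132^2)$. For integers $0\le\nu\le N$ and reals $s,t\ge0$, let
$$\Lambda_\nu^{s,t}(\Phi):=\big[(1+\varepsilon\mathsf D)^\nu(P_{2N+s}\otimes P_{2N+t})\Phi\big](0,0).$$
This functional is integration against a polynomial times a Gaussian density.

For $j\le N$ and $p\in\{1,2\}$, we have $(pj)!/(2N)^{pj}\le j!/(2N)^j$. Also $\sum_j\binom\nu j j!/(2N)^j\le2$. So the binomial expansion, the Cauchy–Schwarz inequality and Fact 2(a) give
$$|\Lambda_\nu^{s,t}(f\otimes g)|\le2\sqrt{P_{2N+s}(f^2)(0)\;P_{2N+t}(g^2)(0)}\tag{3}$$
for $f,g$ of polynomial growth.

**Lemma 2.** Let $\Lambda:=\Lambda_N^{20N,20N}$. For all $a,b$ with values in $[0,1]$,
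$$\Lambda(a\otimes b)\ge-2e^{-N}.$$

*Proof.* Put $E(s,t):=e^{-s/4}+e^{-t/4}$. We show by induction on $\nu$ that
$$\Lambda_\nu^{s,t}(a\otimes b)\ge-e^{4\nu}E(s,t)\tag{4}$$
for all such $a,b$ and all $s,t\ge0$. The lemma is the case $\nu=N$, $s=t=20N$. The case $\nu=0$ is clear.

Assume (4) for some $\nu<N$, and write
$$\Lambda_{\nu+1}^{s,t}(a\otimes b)=\Lambda_\nu^{0,0}(P_sa\otimes P_tb)+\big(\Lambda_{\nu+1}^{0,0}-\Lambda_\nu^{0,0}\big)(P_sa\otimes P_tb).$$
Lemma 1 gives $g_i,h_i$ for $(a,s)$ and $g'_j,h'_j$ for $(b,t)$. In the first term, replace $P_sa$ and $P_tb$ by the sums in item 3 built from $h,h'$. In the second term, replace them by the sums built from $g,g'$. All these functions take values in $[0,1]$. By (3), the total error is at most
$$(2+4)\big(e^{1-s/2}+e^{1-t/2}\big)\le17E(s,t).$$

The first two derivatives of $g_i$ and $g'_j$ are bounded, so they commute with the heat semigroup. What remains is therefore
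$$\sum_{i,j}\Lambda_\nu^{s-\tau_i,t-\tau_j}\Big(h_i(y)h_j'(z)+\varepsilon\,\mathsf Ag_i(y)^\top\mathsf Bg'_j(z)\Big).\tag{5}$$

Fix $i,j$ and put $\lambda(\Phi):=\Lambda_\nu^{s-\tau_i,t-\tau_j}\big((h_i\otimes h_j')\Phi\big)$. By item 2 and the choice of $\varepsilon$, the corresponding term of (5) equals $\lambda(1)+\frac12\lambda(U^\top U')$, for some $U(y)$ and $U'(z)$ of norm at most 1.

For functions $\sigma,\sigma'$ with values in $[-1,1]$,
$$1-\sigma\otimes\sigma'=\tfrac12(1+\sigma)\otimes(1-\sigma')+\tfrac12(1-\sigma)\otimes(1+\sigma').$$
All factors on the right take values in $[0,2]$. By (4) and item 1, we get $\lambda(1)-\lambda(\sigma\otimes\sigma')\ge-\beta_{ij}$, where
$$\beta_{ij}:=4e^{4\nu}E(s,t)\,e^{1-\tau_i/4}\,e^{1-\tau_j/4}.$$
Fact 3 then gives $\lambda(1)+\frac12\lambda(U^\top U')\ge-\beta_{ij}$.

Since $\tau_i\ge4i-2$, we have $\sum_{i\ge1}e^{1-\tau_i/4}\le3$. Hence (5) is at least $-36e^{4\nu}E(s,t)$. The inequality $36+17<e^4$ completes the induction. ∎

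### B. Proof of Proposition 1

Let $N=\lfloor c_0n/\rho^2\rfloor$, where $c_0\le1/100$ is an absolute constant fixed below. It suffices to show that $N\le13k\ln(2rk)$, since then $c_0n/\rho^2\le15k\ln(2rk)$. We may assume $N\ge1$, so that $n\ge100$.

*The functional is negative on the slack.* Let $y\in\mathbb R^{n\times n}$ and $z=(z',z'')\in\mathbb R^{2n}$. Take $\mathsf A_{ij}=\partial_{y_{ij}}$ and $\mathsf B_{ij}=\partial_{z_i'}\partial_{z_j''}$. With the sine acting entrywise, put
$$G=\frac y{\sqrt{22N}},\qquad v=\sin\frac{z'}{\sqrt{22N}},\qquad x=\sin\frac{z''}{\sqrt{22N}},$$
$$M(y,z)=1-\frac{v^\top Gx}{3\rho n^{3/2}}.$$
The Gaussian measure in $\Lambda$ has variance $22N$. Under it, $G$ has independent standard entries and $M$ has mean 1. Since $M$ is affine in $y$, we have $\mathsf D^2M=0$. Using $\mathbb E\cos\gamma=e^{-1/2}$, we obtain
$$\Lambda(M)=1-\frac{\varepsilon Nn^2}{3e\rho n^{3/2}(22N)^{3/2}}=1-\frac{\varepsilon}{3e\,22^{3/2}}\sqrt{\frac n{\rho^2N}}.$$
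Fix $c_0$ so small that this is at most $-2$.

Let $\Omega=\{y:\|G\|\le3\sqrt n\}$. Its complement has probability at most $e^{-n/2}$ [22]. Apply (3) to each of the $n^2+1$ products that make up $M1_{\Omega^c}$, and use $\mathbb EG_{ij}^4=3$. This gives
$$|\Lambda(M1_{\Omega^c})|\le2\Big(e^{-n/4}+\tfrac{\sqrt n}{3}\,3^{1/4}e^{-n/8}\Big)\le1.$$
Hence
$$\Lambda(M1_\Omega)\le-1.\tag{6}$$

*A small formulation contradicts (6).* For $y\in\Omega$, the matrix $G/(3\sqrt n)$ lies in $\mathcal P$. The affine function $H\mapsto1-v^\top Hx/(\rho n)$ takes values in $[0,2]$ on $\mathcal P$. By Fact 1, with $A_i=0$ outside $\Omega$,
$$M1_\Omega=\sum_{i=0}^r\operatorname{tr}(A_iB_i),\qquad\operatorname{tr}A_i\le k,\quad\operatorname{tr}B_i\le2.$$

Let $\eta=1/(16(r+1)k^3)$. For each block, take an $\eta$-net of the unit sphere with at most $(3/\eta)^k$ points. In a spectral decomposition of $A_i(y)$, replace each eigenvector by a nearest point of the net, and call the result $\hat A_i(y)$.

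The entries of $A_i-\hat A_i$ have modulus at most $2\eta k$, and those of $B_i$ at most 2. So (3) gives
$$\sum_i\big|\Lambda\big(\operatorname{tr}((A_i-\hat A_i)B_i)\big)\big|\le(r+1)\,8\eta k^3=\tfrac12.$$

Each $\operatorname{tr}(\hat A_iB_i)$ is a sum, over the points $\omega$ of the net, of products $a_\omega(y)\cdot\omega^\top B_i(z)\omega$. The two factors lie in $[0,k]$ and $[0,2]$. By Lemma 2, $\Lambda$ is at least $-4ke^{-N}$ on each such product. Together with (6), this yields
$$e^N\le8k(r+1)\big(48(r+1)k^3\big)^k\le(2rk)^{13k}.\qquad∎$$

**Remark 2 (The semidefinite cone).** Let $\mathcal C$ be the set of $n\times n$ positive semidefinite matrices of unit trace, let $C_0\in\mathcal C$, and let $\rho\ge1$. Suppose that a formulation $\mathcal P$ of order 1 and size $r$ satisfies
$$(1-\tfrac1\rho)C_0+\tfrac1\rho\mathcal C\subseteq\mathcal P\subseteq\mathcal C.$$
Then $r\ge(c/n)\exp(cn/\rho)$. For fixed $\rho$, this improves the bound $\exp(\Omega(\sqrt n))$ of [15].

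To see this, take $\mathsf A=\nabla_y^2$, $\mathsf B=-\nabla_z^2$ and $N=\lfloor c_1n/\rho\rfloor$. We may assume $N\ge1$. With $(\bar y,\bar z)=(y,z)/\sqrt{22N}$, put
$$M=(1-\tfrac1\rho)|\bar y|^2\,\bar z^\top C_0\bar z+\tfrac1\rho(\bar y^\top\bar z)^2.$$
By Fact 1 and homogeneity, $M$ is a sum of $r+1$ products of nonnegative functions. Differentiation gives
$$\Lambda(M)\le n-\frac{2\varepsilon Nn^2}{\rho(22N)^2}\le-2n$$
for small $c_1$. By (3), restricting $M$ to $|\bar y|,|\bar z|\le2\sqrt n$ changes $\Lambda(M)$ by at most $n^{O(1)}e^{-n/8}$. For small $c_1$ this is below $n$, because $n\ge1/c_1$. On the restricted set, $M\le16n^2$. Lemma 2 now gives $n\le32n^2(r+1)e^{-N}$.

### C. Proof of Theorem 1

Split $K$ into blocks $K_a,K_b$, and put $F=2I+K_a+K_b$ and $Q=K_a-K_b$. In the basis formed by the columns of $W$, the coordinates of $(x,Kx)$ are the entries of $Fx/n$, $x/n$ and $Qx$.

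For any $\delta'>0$, the set $\mathcal V(\delta')$ consists of the matrices $[A\ B]-\hat DW^{-1}$ with all $|\hat D_{ij}|\le\delta'$. Hence $K\in\mathcal K(\delta',\alpha)$ if and only if
$$\|Fx\|_\infty+\delta'\Big(1+\frac{\|x\|_1+\|Fx\|_1}n+\|Qx\|_1\Big)\le\alpha\quad\text{for all }x\in\mathcal S.\tag{7}$$

Let $\mathcal F$ be the given formulation, and let $\mathcal Q$ be its image under $K\mapsto Q$. Let $\mathcal B$ be the unit ball of $\|\cdot\|_{\infty\to1}$, and put $R=1/(4\rho\delta)$. By safety and (7), we have $\mathcal Q\subseteq4\rho R\,\mathcal B$, and $F\mathcal S\subseteq\mathcal S$ for every $K\in\mathcal F$.

Now fix $Q_0\in R\mathcal B$ and consider the input constraint
$$\mathcal U=\Big\{u:\ \big\|u_a-u_b+\tfrac12Q_0(u_a+u_b)\big\|_\infty\le\frac R{4n}\Big\}.$$
The gain with $F=0$ and $Q=Q_0$ satisfies it. This gain lies in $\mathcal K(\rho\delta,\frac12)$, because $\rho\delta(2+R)\le\frac12$.

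By weak completeness, some $K\in\mathcal F$ also satisfies the constraint. For this gain,
$$\big\|Q-Q_0+\tfrac12Q_0F\big\|_{\infty\to1}\le R/4,\qquad\|Q_0F\|_{\infty\to1}\le R.$$
Thus $\|Q-Q_0\|_{\infty\to1}\le3R/4$.

We have shown that $R\mathcal B\subseteq\mathcal Q+\frac{3R}4\mathcal B$. Comparing support functions shows that the closure of $\mathcal Q$ contains $\frac R4\mathcal B$. Since $\mathcal Q$ is convex, it contains $\frac R5\mathcal B$. Proposition 1 applies to $\mathcal P=(5n/R)\mathcal Q$, with $20\rho$ in place of $\rho$. ∎

### D. Proof of Theorem 2

**Lemma 3.** For each integer $1\le\ell\le n$, there is a family $\mathcal H$ of at most $(2\ell)^4$ matrices of size $n\times\lceil n/\ell\rceil$ such that the set
$$\mathcal X=\{H\sigma:\ H\in\mathcal H,\ \sigma\in\{\pm1\}^{\lceil n/\ell\rceil}\}$$
consists of sign vectors and satisfies $[-1,1]^n\subseteq\sqrt{3\ell}\,\operatorname{conv}\mathcal X$.

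*Proof.* Take a field of characteristic 2 with between $\ell$ and $2\ell$ elements. Evaluate a random polynomial of degree at most 3 at $\ell$ distinct points, and keep one bit of each value. This gives a 4-wise independent vector $h\in\{\pm1\}^\ell$ with at most $(2\ell)^4$ values. Since $\mathbb E(h^\top y)^4\le3|y|^4$, Hölder's inequality gives
$$\mathbb E|h^\top y|\ge|y|/\sqrt3\ge\|y\|_1/\sqrt{3\ell}.$$
Let $H$ be block diagonal with all blocks equal to $h$, truncated to $n$ rows. Summing over the blocks gives $\mathbb E\|H^\top y\|_1\ge\|y\|_1/\sqrt{3\ell}$ for all $y\in\mathbb R^n$. Hence $\max_{x\in\mathcal X}y^\top x\ge\|y\|_1/\sqrt{3\ell}$, which is the claim. ∎

If $\rho<5$, use the program of [1]. Otherwise put $\kappa=(\rho-1)/2$ and $\ell=\min\{n,\lfloor\kappa^2/3\rfloor\}$, and take $\mathcal X$ from Lemma 3. Choose any $V_0\in\mathcal V(\delta)$ and impose
$$V_0\begin{bmatrix}I\\K\end{bmatrix}x+d\in\tfrac12\mathcal S\quad\text{for all }x\in\mathcal S,\ d\in\mathcal D_\delta,\tag{8}$$
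$$\kappa(V-V_0)\begin{bmatrix}I\\K\end{bmatrix}x\in\tfrac12\mathcal S\quad\text{for all }x\in\mathcal X,\ V\in\mathcal V(\delta).\tag{9}$$

*Safety.* Since $\mathcal S\subseteq\kappa\operatorname{conv}\mathcal X$, condition (9) gives $(V-V_0)(x,Kx)\in\frac12\mathcal S$ for all $x\in\mathcal S$. Adding (8) gives $K\in\mathcal K(\delta,1)$.

*Completeness.* Let $K\in\mathcal K(\rho\delta,\frac12)$. Then (8) holds. For $V\in\mathcal V(\delta)$, the residuals of $V_\pm=V_0\pm\kappa(V-V_0)$ lie in $\mathcal D_{(1+2\kappa)\delta}=\mathcal D_{\rho\delta}$, by symmetry. So both vectors $V_\pm(x,Kx)$ lie in $\frac12\mathcal S$. Half their difference does too, which is (9).

*Size.* By Farkas' lemma [1, Fact 1], (8) has a linear formulation of size $O(n(n+n_d))$. Likewise, (9) has one of size $O(nn_dT)$ for each $x\in\mathcal X$. Finally, $\lceil n/\ell\rceil\le1+38n/\rho^2$, so $\mathcal X$ has at most $32n^4\,2^{38n/\rho^2}$ points. ∎

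### E. Proof of Theorem 3

We may assume $\ker B\ne\{0\}$. Let $\|\cdot\|_W$ be the norm with unit ball $\operatorname{conv}\{\pm w(t)\}$. Let $\chi>0$ be the largest entry of $\mathrm Sd$ over $d\in\mathcal D_1$. Fix $K_0\in\mathcal K(\rho\delta,\frac14)$. For $Q$ with $BQ=0$, put
$$\psi(Q):=\max_{x\in\mathcal S}\|(0,Qx)\|_W.$$

If $V\in\mathcal V(\rho\delta)$, then $V-[A\ B]$ maps every $w(t)$ into $\mathcal D_{2\rho\delta}$. Hence $V(0,Qx)\in2\rho\delta\chi\,\psi(Q)\,\mathcal S$ for $x\in\mathcal S$. By completeness of the formulation $\mathcal F$,
$$\psi(Q)\le\frac1{8\rho\delta\chi}\quad\Longrightarrow\quad K_0+Q\in\mathcal F.\tag{10}$$

Conversely, let $K_0+Q\in\mathcal F$. Choose $x\in\mathcal S$ and $\phi$ with $\phi^\top(0,Qx)=\psi(Q)$ and $|\phi^\top w(t)|\le1$ for all $t$. Choose $d\in\mathcal D_{\delta/2}$ such that $\mathrm Sd$ has an entry equal to $\delta\chi/2$. Then $V=[A\ B]+d\phi^\top$ lies in $\mathcal V(\delta)$. Both $K_0$ and $K_0+Q$ lie in $\mathcal K(\delta,1)$, so $\psi(Q)d=V(0,Qx)\in2\mathcal S$. Therefore
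$$K_0+Q\in\mathcal F\quad\Longrightarrow\quad\psi(Q)\le\frac4{\delta\chi}.\tag{11}$$

Apply Fact 4 to $\ker B$ with the norm $\|(0,\cdot)\|_W$, and to $\mathbb R^n$ with the norm $y\mapsto\max_{x\in\mathcal S}y^\top x$. We obtain maps $J_1,J_2$ on a common space $\mathbb R^q$, where $q$ is at least $c$ times the minimum in the theorem. The set $J_2^\top\mathcal S$ lies between the Euclidean balls of radii 1 and 2. Hence
$$\|G\|\le\psi(J_1GJ_2^\top)\le4\|G\|.$$
By (10) and (11), the set
$$\mathcal P=\Big\{G\in\mathbb R^{q\times q}:\ K_0+\frac{J_1GJ_2^\top}{32\rho\delta\chi}\in\mathcal F\Big\}$$
lies between the spectral balls of radii 1 and $128\rho$. Proposition 1 completes the proof. ∎

## V. Example

We return to the data (1)–(2) and show that the dependence on the order in Theorem 1 is sharp up to a logarithm.

For a matrix $Z$, let $\operatorname{sdp}(Z)$ be the least value of $\frac12(\operatorname{tr}\Gamma_1+\operatorname{tr}\Gamma_2)$ over diagonal matrices with
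$$\begin{bmatrix}\Gamma_1&Z\\Z^\top&\Gamma_2\end{bmatrix}\succeq0.\tag{12}$$
Semidefinite duality and Fact 3 give $\|Z\|_{\infty\to1}\le\operatorname{sdp}(Z)\le2\|Z\|_{\infty\to1}$.

Fix $1\le\ell\le n$ and take $\mathcal H$ from Lemma 3. With $F,Q$ as in Section IV-C, impose
$$F\mathcal S\subseteq\tfrac12\mathcal S,\qquad\delta\big(3+\sqrt{3\ell}\,\operatorname{sdp}(QH)\big)\le\tfrac12\quad\text{for all }H\in\mathcal H.\tag{13}$$
By Lemma 3,
$$\max_H\|QH\|_{\infty\to1}\le\|Q\|_{\infty\to1}\le\sqrt{3\ell}\,\max_H\|QH\|_{\infty\to1}.$$
So (7) shows that (13) is safe. It is also $\rho$-complete for $\rho=2\sqrt{3\ell}$. Indeed, by (7), every $K\in\mathcal K(\rho\delta,\frac12)$ satisfies $F\mathcal S\subseteq\frac12\mathcal S$ and $\rho\delta(2+\|Q\|_{\infty\to1})\le\frac12$.

Let $z_i^\top$ be the rows of $Z$. By Schur complements, (12) holds if and only if there are matrices $Y_i$ with
$$\begin{bmatrix}(\Gamma_1)_{ii}&z_i^\top\\z_i&Y_i\end{bmatrix}\succeq0,\qquad\sum_iY_i\preceq\Gamma_2.$$
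Thus (13) has polynomial size and order $\lceil12n/\rho^2\rceil+1$. For $\rho\delta\le1/8$, Theorem 1 shows that polynomial size requires order $\Omega(n/(\rho^2\log n))$.

In particular, for $\rho=2\sqrt3$ and such $\delta$, these data admit a semidefinite design of polynomial size. Every linear or second-order cone design with the same guarantee has size $2^{\Omega(n)}$.

## VI. Conclusion

For a box and symmetric disturbance sets, a safe, $\rho$-complete linear program needs $\exp(\Theta(n/\rho^2))$ inequalities in the worst case, up to polynomial factors. Testing a subset of the vertices attains this rate, and no choice of auxiliary variables improves it. Two questions remain open: (i) whether Theor 2's bound holds without the margin $\frac12$, and (ii) what the trade-off is when there are far fewer inputs than states.

## Appendix

*Proof of Fact 1.* Restrict the variables to the affine hull of the feasible set, and compress each $L_i$ to its range at a relative interior point. The system is then strictly feasible. By conic duality, every valid affine function equals $B_0+\sum_{i\ge1}\operatorname{tr}(L_iB_i)$ with all $B_i\succeq0$. Put $A_0=1$, and let $A_i(y)$ be the value of $L_i$ at a feasible point above $G(y)$. These choices can be made semialgebraic in $G$ and $l$, and hence Borel.

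Each block satisfies $\operatorname{tr}(A_iB_i)\le\mu$. Compress it repeatedly until the ranges of the $A_i(y)$ span the space, and so do those of the $B_i(z)$. The closed convex hull of the $A_i(y)$ is then compact and contains a positive definite matrix. After a congruence, and the inverse congruence on $B_i$, its element of largest determinant is $I$. First-order optimality gives $\operatorname{tr}A_i\le k$. Pairing with $I$ gives $\operatorname{tr}B_i\le\mu$. ∎

*Proof of Fact 2.* Parseval's identity for the Hermite expansion reads $P_t(f^2)=\sum_jt^j|\nabla^jP_tf|^2/j!$, which gives (a).

For (b), let $E$ be a unit tensor of order $p\in\{1,2\}$. Gaussian integration by parts gives
$$\langle E,\nabla^pf(y)\rangle=t^{-p/2}\,\mathbb E\big[w(y+\sqrt t\gamma)\,h(\gamma)\big],$$
where $h$ is a polynomial of degree $p$ with $\mathbb Eh^2\le p!$. Gaussian hypercontractivity [23] states that $\|h\|_{L^q}\le(q-1)^{p/2}\|h\|_{L^2}$ for $q\ge2$. Hölder's inequality with $q=2\ell$ yields
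$$|\nabla^pf|\le\sqrt{p!}\,(2\ell/t)^{p/2}f^{1-1/(2\ell)}\le\sqrt{e\,p!}\,(2\ell/t)^{p/2}f.\qquad∎$$

## References

[1] A. Bisoffi, C. De Persis, P. Tesi. Controller design for robust invariance from noisy data. arXiv:2007.13181, 2020.

[2] F. Blanchini. Feedback control for linear time-invariant systems with state and control bounds in the presence of disturbances. *IEEE Trans. Automat. Control*, 1990.

[3] S. K. Mulagaleti, A. Bemporad, M. Zanon. Data-driven synthesis of robust invariant sets and controllers. arXiv:2111.09860, 2021.

[4] C. Wang, D. Angeli. Data-driven synthesis of robust positively invariant sets from noisy data. arXiv:2603.22460, 2026.

[5] M. E. Villanueva, B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

[6] A. Juditsky, G. Kotsalis, A. Nemirovski. Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389, 2021.

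[7] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 1991.

[8] J. Gouveia, P. A. Parrilo, R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

[9] J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.

[10] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 2017.

[11] G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). arXiv:1204.0957, 2012.

[12] M. Braverman, A. Moitra. An information complexity approach to extended formulations. *STOC*, 2013.

[13] P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. arXiv:1610.02704, 2016.

[14] J. Brown-Cohen, P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911, 2019.

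[15] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 2021.

[16] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[17] P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[18] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[19] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

[20] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.

[21] T. Figiel, J. Lindenstrauss, V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.*, 1977.

[22] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

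[23] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
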